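# D2D Coded Caching with Uncoded Cache Placement: Where the Known One-shot Scheme Is Optimal, and the Exact Trade-off for Two Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study device-to-device (D2D) coded caching with $K$ users, $N$ files and caches of size $M=tN/K$. The placement is uncoded, and each user broadcasts an arbitrary function of its cache. Yapar, Wan, Schaefer and Caire proposed a one-shot scheme for this network that exploits repeated requests. We determine all parameters for which their load is optimal. For $2\le N<K$ and $1<t<K-1$, their worst-case load is optimal if and only if $t$ is an integer larger than $K-N$, or $K=N+1$ and $t\le 2$. Their average load under uniform demands is optimal if and only if $N=1$, $K\le3$, $t=1$ or $t\ge K-1$. For two files we also determine the optimum itself, for every $K$ and $M$, as an explicit linear program with $O(K^2)$ variables. This covers the worst-case load and the average load under arbitrary file popularities. The optimal trade-off can have corner points at non-integer $t$.

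## I. Introduction

Much of the traffic in wireless networks consists of content that exists long before anyone asks for it. Storing parts of this content on user devices during quiet hours reduces what must be sent during busy hours. In the usual model, the caches are filled in a *placement phase*, and the requests are served in a later *delivery phase*. The placement is *uncoded* if the caches hold plain bits of the files.

Maddah-Ali and Niesen (MAN) [2] showed that a server on a shared link can use the caches to serve many users with one coded message. Under uncoded placement, the worst-case load and the average load for uniform demands are known exactly for that network [3], [4]. The scheme of [3], which omits the MAN messages made redundant by repeated requests, is optimal for all parameters.

Ji, Caire and Molisch (JCM) [5] removed the server from the delivery phase and achieved the load $N/M-1$ at integer $t=KM/N$. Yapar, Wan, Schaefer and Caire (YWSC) [1] improved this scheme by letting every sender omit its own redundant messages. They proved optimality within a factor of $2$ under uncoded placement. They also stated exact optimality under *one-shot delivery*, in which each needed bit is decoded from a single sender (see, however, Remark 2).

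Without the one-shot assumption, the closest converse is that of Krishnan, Natarajan and Lalitha [6], which builds on the distributed computing bound of [7]. It shows that the JCM worst-case load is optimal under uncoded placement when $N\ge K$. It charges a bit with $s$ holders and $c$ demanders $c/(c+s-1)$, whereas the JCM scheme spends $c/s$, so repeated requests open a gap. Combining several senders is known to help for certain prescribed side-information patterns [8], [9], but these examples do not settle the problem in which the placement is optimized.

This paper determines when the YWSC scheme can be improved under uncoded placement and, for two files, by exactly how much.

### A. Our Contributions

All results assume uncoded placement and allow nonlinear, non-one-shot delivery.

1. We give necessary and sufficient conditions on $(N,K,M)$ for the optimality of the YWSC worst-case and average loads. In particular, the range in which the JCM worst-case load is optimal at integer $t$ grows from $N\ge K$ to $N>K-t$, and it cannot grow further. The converse combines the user-ordering arguments of [3], [4], [7] with Edmonds' greedy weights [13], which distribute the entropy of each transmission over the bits of the library.

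2. We find the exact trade-off for two files and any number of users. As in the shared-link scheme of Sahraei, Quinton and Gastpar [10], both files are compressed and every user learns both descriptions. Without a server, the shortest descriptions need not be the best. We lengthen selected parts so that more users can compute them, deliver them by cooperative data exchange [11], [12], and prove a matching converse.

Section II contains the model and the results we use, and Section III states the theorems. The schemes are in Section IV, and Section V evaluates the five-user case. The converse bounds are proved in the appendices.

## II. Problem Setting and Related Background

### A. Notation

We write $[a:b]=\{a,\dots,b\}$ and $[n]=[1:n]$. We set $\binom00=1$, and $\binom xy=0$ unless $0\le y\le x$. All lengths and entropies are normalized by the file size $F$. Thus $|\cdot|$ is the normalized length of a set of bits and the cardinality of a set of users.

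### B. D2D Caching Problem Setting

There are $K\ge2$ users and $N$ files $W_1,\dots,W_N$, each of $F$ independent uniform bits. User $k$ stores a set $\mathcal M_k$ of bits with $|\mathcal M_k|\le M$, where $t=KM/N\in[1,K]$. The users that store a bit are its *holders*, and every bit has a holder. The sub-file $W_{q,\mathcal T}$ consists of the bits of $W_q$ whose set of holders is $\mathcal T$.

Given the request vector $\boldsymbol d\in[N]^K$, user $k$ broadcasts a message $X_k$ of length $R_k$, which is a function of its cache and $\boldsymbol d$. From its cache and all messages, it must recover its *needed bits* $\mathcal N_k=W_{d_k}\setminus\mathcal M_k$ without error. The load is $R=\sum_kR_k$.

We denote by $R^*_{\rm worst}$ and $R^*_{\rm ave}$ the infima of the worst-case load and of the average load for uniform $\boldsymbol d$. The infima range over $F$, the placement and the delivery, so we ignore divisibility. Both are convex in $t$ by memory sharing.

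A *group* is the set of all users requesting a given file. A placement is *symmetric* if $|W_{q,\mathcal T}|=x_{|\mathcal T|}$ for all $q$ and $\mathcal T$. Then $x_0=0$, and the fractions $\xi_s=\binom Ksx_s$ satisfy

$$\sum_{s=1}^K\xi_s=1,\qquad \sum_{s=1}^K s\,\xi_s\le t.\tag{1}$$

Concatenating the copies of a scheme under all permutations of users and files gives a symmetric placement and increases neither load. It therefore suffices to prove converse bounds for symmetric placements. The MAN placement is the one with $\xi_t=1$.

### C. Main Background Results

*1) The YWSC scheme [1].* Let $t$ be an integer and use the MAN placement. For every set $\mathcal S$ of $t+1$ users and every $k\in\mathcal S$, the sub-file $W_{d_k,\mathcal S\setminus\{k\}}$ must reach user $k$. We call this the *task* $(\mathcal S,k)$.

In the JCM delivery, each sub-file is split equally among its holders, and each $i\in\mathcal S$ sends the XOR of its pieces for the tasks of $\mathcal S$. In the YWSC delivery, user $i$ chooses among the other users one *leader* for each file they request. It sends the XOR only if $\mathcal S$ contains one of its leaders.

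An omitted XOR is a sum of transmitted XORs whose sets have the same *profile* as $\mathcal S$, that is, the same number of users from each group [1, Lemma 1]. Hence different profiles are served independently.

Let $N_{\rm e}(\boldsymbol d_{\setminus k})$ count the files requested by users other than $k$. The load is

$$R_{\rm Y}(\boldsymbol d,t)=\frac{\binom{K-1}t-\frac1K\sum_{k}\binom{K-1-N_{\rm e}(\boldsymbol d_{\setminus k})}t}{\binom{K-1}{t-1}}
=\frac1K\sum_{k=1}^K\sum_{j=1}^{N_{\rm e}(\boldsymbol d_{\setminus k})}\frac{\binom{K-t}j}{\binom{K-1}j}.\tag{2}$$

The second form is convex and nonincreasing in $t$. We extend it linearly between integers, and write $R_{\rm Y,worst}$ and $R_{\rm Y,ave}$ for its maximum and its mean over $\boldsymbol d$.

We will need all maximizers for integer $t\le K-N$. If $\boldsymbol d$ has $N$ groups, of which $m$ are singletons, the sum in the first form equals $m\binom{K-N}t+(K-m)\binom{K-N-1}t$. This is strictly increasing in $m$. With fewer groups, the sum is at least $K\binom{K-N}t$. So the maximizers are exactly the vectors with

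$$N\text{ groups, of which }\max\{2N-K,0\}\text{ are singletons.}\tag{3}$$

For integer $t>K-N$ these vectors remain maximizers, and $R_{\rm Y,worst}$ equals the JCM load $(K-t)/t$. In particular, $R_{\rm Y,worst}$ is linear between consecutive integers.

*2) Compression for a common request [3].* Let $w_{\mathcal I}$ be strings of equal length indexed by the $i$-subsets $\mathcal I$ of a set of $g$ users, where each user knows the strings whose index contains it. There are $\binom{g-1}i$ XORs of these strings from which every user recovers all of them. This is the scheme of [3] with one requested file.

*3) Cooperative data exchange [11, Theorems 1 and 2].* Suppose that each user holds some packets from a collection, over a sufficiently large field. All users can learn all packets in one round of broadcasts, with loads $R_k$, if and only if

$$\sum_{k\in\mathcal V}R_k\ \ge\ \text{total length of the packets held only inside }\mathcal V\tag{4}$$

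for every proper subset $\mathcal V$ of the users. The code works for all values of the packets.

*4) Distinct requests [6, Theorem 1].* If the requests are distinct, the load is at least the sum over $s$ of $1/s$ times the length of the needed bits with $s$ holders.

## III. Main Results

Our first two results identify the parameters at which the YWSC loads cannot be improved.

**Theorem 1 (Worst-case load).** *Under uncoded placement, $R^*_{\rm worst}=R_{\rm Y,worst}$ if and only if at least one of the following holds:*

- *(a) $N=1$ or $N\ge K$;*
- *(b) $t=1$ or $t\ge K-1$;*
- *(c) $t$ is an integer and $t>K-N$;*
- *(d) $K=N+1$ and $t\le2$.*

**Theorem 2 (Average load).** *Under uncoded placement and uniform demands, $R^*_{\rm ave}=R_{\rm Y,ave}$ if and only if $N=1$, $K\le3$, $t=1$ or $t\ge K-1$.*

The conditions are shown to be necessary in Section IV, by linear schemes, and sufficient in Appendix C.

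**Remark 1.** For $N\ge2$ and integer $t\ge2$, Theorem 1 says that the YWSC worst-case load is optimal exactly when it equals the JCM load $N/M-1$. Whenever omitting redundant messages lowers the worst-case load at such a point, a further reduction is possible. Moreover, for $N<K$, memory sharing between the optimal integer points $K-N+1,\dots,K-1$ is strictly suboptimal. Neither effect occurs on the shared link. ◊

We turn to two files $A$ and $B$, which may be cached differently. Let $|A_{\mathcal T}|=x_{|\mathcal T|}$ and $|B_{\mathcal T}|=x'_{|\mathcal T|}$, with $x_0=x'_0=0$. Suppose that a group $\mathcal G_1$ of $a\ge1$ users requests $A$, and a group $\mathcal G_2$ of $b=K-a\ge1$ users requests $B$. For $m=1,2$, $j\in[0:b]$ and $i\in[0:a]$, define

$$n_m=\sum_s\binom{K-m}sx_s,\qquad n'_m=\sum_s\binom{K-m}sx'_s,$$

$$\alpha_j=\binom bj\sum_{l=1}^{a-1}\binom{a-2}{l-1}\frac{x_{l+j}}l,\qquad
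\beta_i=\binom ai\sum_{l=1}^{b-1}\binom{b-2}{l-1}\frac{x'_{l+i}}l .$$

Fix a member of $\mathcal G_1$. Then $(a-1)\alpha_j$ is the length of its needed bits that have a holder in $\mathcal G_1$ and exactly $j$ holders in $\mathcal G_2$.

**Theorem 3 (Load region for two files).** *For this placement, delivery is possible with total load $\rho_1$ from $\mathcal G_1$ and $\rho_2$ from $\mathcal G_2$ if and only if there are $y_j\in[0,\alpha_j]$ and $z_i\in[0,\beta_i]$, with $y_0=\alpha_0$ and $z_0=\beta_0$, such that*

$$\rho_2\ \ge\ n_1-(a-1)\sum_jy_j+b\beta_0,\tag{5a}$$

$$\rho_1\ \ge\ n'_1-(b-1)\sum_iz_i+a\alpha_0,\tag{5b}$$

$$\rho_1+\Big(1-\frac1b\Big)\rho_2\ \ge\ n'_1+n_2+\sum_j\Big(1-\frac jb\Big)y_j,\tag{5c}$$

$$\Big(1-\frac1a\Big)\rho_1+\rho_2\ \ge\ n_1+n'_2+\sum_i\Big(1-\frac ia\Big)z_i.\tag{5d}$$

The scheme is in Section IV-A and the converse in Appendix B. Let $L_a(x,x')$ be the minimum of $\rho_1+\rho_2$ over this region. For a common request, put $L_K=Kn_1/(K-1)$ and $L_0=Kn'_1/(K-1)$.

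**Corollary 1 (Exact two-file trade-off).** *For $N=2$ and uncoded placement,*

$$R^*_{\rm worst}=\min_{x,x'}\ \max_{a\in[0:K]}L_a(x,x').$$

*If each user independently requests $A$ with probability $\pi$, the optimal average load is*

$$\min_{x,x'}\ \sum_{a=0}^K\binom Ka\pi^a(1-\pi)^{K-a}L_a(x,x').$$

*Both minima are over $x,x'\ge0$ with $\sum_{s\ge1}\binom Ksx_s=\sum_{s\ge1}\binom Ksx'_s=1$ and $\sum_{s\ge1}\binom{K-1}{s-1}(x_s+x'_s)\le M$. Each is a linear program with $O(K^2)$ variables and constraints.*

*Proof.* Symmetrizing over the users gives a placement of the stated form and increases neither objective. Theorem 3 covers $0<a<K$. For $a=K$, summing the cut-set bounds $R-R_k\ge n_1$ gives $R\ge L_K$. The YWSC delivery, applied separately for each number of holders, attains this value. The case $a=0$ is the same. Finally, all constraints of Theorem 3 are jointly linear in $(x,x',y,z,\rho_1,\rho_2)$. ∎

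**Remark 2.** The schemes in Section IV-D and in the example of Section IV-C are one-shot. Hence the one-shot optimality stated in [1, Corollary 2] does not hold for all parameters. The step that fails is [1, Lemma 3], which asserts that certain coefficients $a^{k,i}_{\mathcal V}$ do not depend on the sender $i$. For $\boldsymbol d=(1,1,2,2)$, $k=1$ and $\mathcal V=\{2,3\}$, they equal $4$ for $i=2$ and $3$ for $i=3$. We do not use the converse of [1]. Its achievability and order-optimality results are unaffected by this error. ◊

## IV. Novel Achievable D2D Coded Caching Schemes

### A. An Optimal Scheme for Two Files

Fix a solution of (5).

*1) Compression step.* For $\mathcal J\subseteq\mathcal G_2$ with $|\mathcal J|=j$, let $\theta_j=y_j/\alpha_j$, with $\theta_j=1$ if $\alpha_j=0$. The sub-file $A_{\mathcal J}$ becomes a packet held by $\mathcal J$. For each $i\in[a-1]$, split every sub-file $A_{\mathcal I\cup\mathcal J}$ with $\mathcal I\subseteq\mathcal G_1$ and $|\mathcal I|=i$ into two parts, of relative sizes $1-\theta_j$ and $\theta_j$.

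- Compress the first parts over $\mathcal G_1$ as in Section II-C2. This gives $\binom{a-1}i$ packets, which every member of $\mathcal J$ can compute.
- Split each second part into $i$ equal pieces, one for each $u\in\mathcal I$. For each $u\in\mathcal G_1$, compress the pieces of $u$ over $\mathcal G_1\setminus\{u\}$. This gives $\binom{a-2}{i-1}$ packets, which every member of $\mathcal J\cup\{u\}$ can compute.

The second method produces a longer description, but its packets have an additional holder. A member of $\mathcal G_1$ that learns all packets recovers $A$.

Sum over the sets $\mathcal J$ of size $j$. For each $u$, the packets held by the sets $\mathcal J\cup\{u\}$ have total length $y_j$. Those held by the sets $\mathcal J$ have total length

$$m_j=\binom bjx_j+(a-1)(\alpha_j-y_j).$$

Since $m_0=0$, every packet has a holder. Vandermonde's identity gives

$$\sum_j\big(m_j+(a-1)y_j\big)=n_1,\qquad \sum_j\Big(1-\frac jb\Big)\big(m_j+(a-1)y_j\big)=n_2.\tag{6}$$

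File $B$ is treated in the same way with the groups exchanged, giving lengths $z_i$ and $m'_i$.

*2) Exchange step.* We let every user learn all packets of both files, with load $\rho_1/a$ for each member of $\mathcal G_1$ and $\rho_2/b$ for each member of $\mathcal G_2$. For a set with $v_1$ users from $\mathcal G_1$ and $v_2$ from $\mathcal G_2$, the slack in (4) is

$$\Phi(v_1,v_2)=\frac{v_1\rho_1}a+\frac{v_2\rho_2}b-\sum_j(m_j+v_1y_j)\frac{\binom{v_2}j}{\binom bj}-\sum_i(m'_i+v_2z_i)\frac{\binom{v_1}i}{\binom ai}.$$

We have $\Phi(0,0)=0$. By (6) and its counterpart for $B$, inequalities (5a)–(5d) say that $\Phi\ge0$ at $(0,b)$, $(a,0)$, $(a,b-1)$ and $(a-1,b)$, respectively.

On the integer grid, $\Phi$ is concave in each argument separately. Concavity in $v_1$ gives $\Phi(v_1,0)\ge0$ for $v_1\le a$, and $\Phi(v_1,b)\ge0$ for $v_1\le a-1$. Concavity in $v_2$ then gives $\Phi\ge0$ at every point other than $(a,b)$. Thus (4) holds, which proves the achievability part of Theorem 3.

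### B. A Strict Improvement for Two Groups

**Lemma 1.** *Suppose that there are exactly two groups, of sizes $a,b\ge2$, and that $t\in[2:K-2]$. With the MAN placement, a load strictly below $R_{\rm Y}(\boldsymbol d,t)$ is achievable.*

*Proof.* Since (5) is homogeneous, measure lengths in sub-files. Then $n_1=n'_1=\binom{K-1}t$ and $n_2=n'_2=\binom{K-2}t$. In the YWSC delivery, each user sends

$$r=\frac{n_1}{K-1}+\frac{n_2}{K-2}.$$

Put $\rho_1=ar$, $\rho_2=br$ and

$$y_j=\frac{t-j}t\,\alpha_j=\frac1t\binom bj\binom{a-2}{t-1-j},$$

and define $z_i$ symmetrically. Then $\sum_jy_j=n_1/(K-1)$ and $\sum_j(1-j/b)y_j=n_2/(K-2)$. So (5c) holds with equality, while (5a) has slack

$$\frac bt\left[\binom{K-3}{t-1}-\binom{b-2}{t-1}\right]>0.$$

There is a $j\in[b-1]$ with $t-j\in[a-1]$, and for this $j$ we have $y_j>0$. Decreasing $y_j$ slightly makes both (5a) and (5c) strict. The same argument applies to (5b) and (5d). We can then decrease $\rho_1$. ∎

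### C. Integer $t$ with $2\le t\le K-N$

For more files, we deliver short segments by new messages and rebalance the JCM messages. The rebalancing splits sub-files unequally among senders, an idea also used in [14].

**Lemma 2 (Rebalancing).** *Let $|\mathcal S|=s+1$, and let the tasks of $\mathcal S$ have length $x$. Suppose that a segment of length $\varepsilon_k$ of each task $(\mathcal S,k)$ has been delivered, where $\varepsilon_\Sigma=\sum_k\varepsilon_k\le x$. Then the remainder can be delivered one-shot with load $((s+1)x-\varepsilon_\Sigma)/s$.*

*Proof.* Let $\ell_i=(x-\varepsilon_\Sigma)/s+\varepsilon_i$ for $i\in\mathcal S$. Since $\sum_{i\ne k}\ell_i=x-\varepsilon_k$, the remainder of task $(\mathcal S,k)$ splits into pieces of lengths $\ell_i$, $i\neq k$. User $i$ sends the XOR of its pieces. The load is $\sum_i\ell_i$. ∎

Thus a segment of length $\varepsilon$ saves $\varepsilon/s$ for each task it serves, relative to the JCM delivery. Below, segments are disjoint and have a common length $\varepsilon>0$ small enough for Lemma 2.

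Let $N\ge2$ and $t\in[2:K-N]$. There are finitely many request vectors, so it suffices to improve the load of every maximizer (3). Such a vector has $\min\{N,K-N\}\ge2$ non-singleton groups. Together they contain $\min\{K,2(K-N)\}\ge t+2$ users.

Suppose first that two non-singleton groups have at least $t+2$ users in total. The sets $\mathcal S$ inside their union form a collection of complete profiles. On these sets, the YWSC delivery coincides with that of the network formed by the two groups alone. Replacing it by the scheme of Lemma 1 lowers the load.

Otherwise, any two non-singleton groups have at most $t+1$ users in total. Then there is a third group, so $K\ge t+N\ge t+3$. Start with two entire non-singleton groups, and add further ones until at least $t+1$ users have been collected. If the total exceeds $t+2$, truncate the last group so that the total is $t+2$. At least two of its members remain.

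The resulting set $\mathcal D$ has $t+1$ or $t+2$ users and contains two entire non-singleton groups. It can be partitioned into *blocks* $\mathcal B$ of two or three users with a common request.

Call $\mathcal S$ *full* if it contains an entire non-singleton group. A full set contains a leader of each of its members, so none of its XORs is omitted. Fullness depends only on the profile, so these XORs are not used to reconstruct any omitted one. We may therefore apply Lemma 2 to full sets without affecting the rest of the delivery.

For each block $\mathcal B$, extend $\mathcal D\setminus\mathcal B$ to a $t$-set $\mathcal T_{\mathcal B}$ using users outside $\mathcal D$. This is possible because $K\ge t+3$. If $|\mathcal D|=t+1$, include one fixed user $o\notin\mathcal D$ in all these sets. Let $P_{\mathcal B}$ be a segment, with holder set $\mathcal T_{\mathcal B}$, of the file requested by $\mathcal B$. It belongs to the task $(\mathcal T_{\mathcal B}\cup\{k\},k)$ for every $k\in\mathcal B$, and all these sets are full.

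*1) The case $|\mathcal D|=t+1$.* User $o$ sends $\bigoplus_{\mathcal B}P_{\mathcal B}$. Every user in $\mathcal D$ holds all terms except its own. The message costs $\varepsilon$ and saves $(t+1)\varepsilon/t$.

*2) The case $|\mathcal D|=t+2$.* Choose a block $\mathcal B_1$, distinct users $u,u'\in\mathcal B_1$, and a user $v\in\mathcal D\setminus\mathcal B_1$. The set $\mathcal S=\mathcal D\setminus\{u'\}$ is full. For each of the $t-1$ users $k\in\mathcal S\setminus\{u,v\}$, take a segment $Q_k$ of task $(\mathcal S,k)$. Both $u$ and $v$ can compute $Q=\bigoplus_kQ_k$. They send, respectively,

$$Q\oplus\bigoplus_{\mathcal B\ne\mathcal B_1}P_{\mathcal B}\qquad\text{and}\qquad Q\oplus P_{\mathcal B_1}.$$

A member of $\mathcal B_1$ obtains $Q$ from the first message and then $P_{\mathcal B_1}$ from the second. Every other user in $\mathcal D$ obtains $Q$ from the second message and then the segment of its block from the first. Each $k\in\mathcal S\setminus\{u,v\}$ also extracts $Q_k$ from $Q$. The messages cost $2\varepsilon$ and save $(2t+1)\varepsilon/t$.

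In both cases the load strictly decreases.

*Example.* Let $N=3$, $K=6$, $t=3$ and $\boldsymbol d=(1,1,2,2,3,3)$, for which the YWSC load is $1$. User $5$ sends

$$W_{1,\{3,4,5\}}\oplus W_{2,\{1,2,5\}}.$$

This completes one task in each of four sets. By Lemma 2, it costs one sub-file and saves $4/3$ sub-files. A file has $20$ sub-files, so the load becomes $59/60$. By (2), every request vector that does not consist of three pairs already has load at most $59/60$. ◊

### D. Non-integer $t$ with $K-N+1<t<K-1$

Let $N<K$ and $\tau=\lfloor t\rfloor$. Use the memory-sharing placement, in which each bit has $\tau$ or $\tau+1$ holders. Applying the JCM delivery to both parts costs exactly $R_{\rm Y,worst}$ for every request vector.

Some two users $u,u'$ request the same file. Choose a set $\mathcal D$ of $\tau+2$ users containing them, and a user $o\in\mathcal D\setminus\{u,u'\}$. Let $P$ be a segment of $W_{d_u,\mathcal D\setminus\{u,u'\}}$. For $k\in\mathcal D\setminus\{u,u',o\}$, let $Q_k$ be a segment of $W_{d_k,\mathcal D\setminus\{k\}}$. User $o$ sends $P\oplus\bigoplus_kQ_k$.

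This message serves two tasks with $\tau$ holders and $\tau-1$ tasks with $\tau+1$ holders. By Lemma 2, the net saving is

$$\Big(\frac2\tau+\frac{\tau-1}{\tau+1}-1\Big)\varepsilon=\frac{2\varepsilon}{\tau(\tau+1)}>0.$$

### E. Necessity in Theorems 1 and 2

If (a)–(d) all fail, then $2\le N<K$ and $1<t<K-1$. Integer $t$ is covered by Section IV-C. Non-integer $t$ with $\lfloor t\rfloor>K-N$ is covered by Section IV-D. For any other $t$, one of the two adjacent integers lies in $[2:K-N]$; when $\lfloor t\rfloor=1$, this uses the failure of (d). Memory sharing with the improved scheme at that integer gives a strict improvement.

For Theorem 2, let $N\ge2$, $K\ge4$ and $1<t<K-1$. Request vectors with two groups of sizes $2$ and $K-2$ have positive probability. Lemma 1 therefore lowers the average load at every integer in $[2:K-2]$. Memory sharing extends the improvement to $t$.

## V. Numerical Evaluations

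For $N=2$ and $K=5$, the optimal worst-case trade-off under uncoded placement is linear between the following points.

| $t$ | $1$ | $2$ | $5/2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|
| $R_{\rm Y,worst}$ | $2$ | $5/4$ | $23/24$ | $2/3$ | $1/4$ | $0$ |
| $R^*_{\rm worst}$ | $2$ | $7/6$ | $107/120$ | $19/30$ | $1/4$ | $0$ |

The point $t=5/2$ is a corner, since memory sharing between its neighbors gives $108/120$.

The table can be checked by hand, taking $x=x'$. For $(a,b)=(2,3)$, add (5b), (5c) and (5d) with weights $\frac16,\frac12,\frac23$, and use $z_2\le\beta_2$. This gives

$$R\ge2\xi_1+\tfrac76\xi_2+\tfrac{37}{60}\xi_3+\tfrac7{30}\xi_4.$$

For $(a,b)=(1,4)$, add (5c) and (5d) with weights $1$ and $\frac14$. This gives

$$R\ge\tfrac95\xi_1+\tfrac{23}{20}\xi_2+\tfrac{19}{30}\xi_3+\tfrac14\xi_4,$$

and equality is attainable for this request with $z_1=\beta_1$. Both coefficient sequences, completed by $0$ at $s=5$, are convex and decreasing. With (1), they give the lower bound.

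For achievability with $(a,b)=(2,3)$, take $y_1=y_2=y_3=0$, $z_2=\beta_2$, and

$$(\rho_1,\rho_2,z_1)=\tfrac1{10}\big(\tfrac{11}3,8,\tfrac23\big),\quad \tfrac1{20}\big(\tfrac{19}3,\tfrac{23}2,\tfrac13\big),\quad \tfrac1{10}\big(\tfrac73,4,0\big)$$

for the placements $\xi_2=1$, $\xi_2=\xi_3=\frac12$ and $\xi_3=1$, respectively. A common request needs only $(5-t)/4$. The remaining points are attained by the YWSC scheme.

## VI. Conclusions

Under uncoded placement, we found all parameters at which the YWSC worst-case and uniform average loads are optimal, and we determined the optimal trade-off for two files. For $N\ge3$ outside the optimality regions, our schemes give strict improvements, but we do not claim that they are optimal. The exact load in that range is not determined here.

## Appendix A: A Converse Bound for Unrestricted Delivery

Fix a placement, a request vector and a delivery scheme. Let $\mathcal L$ be any set of bits, each of which has exactly one holder and is needed by some user. Put $\mathcal L_k=\mathcal L\cap\mathcal M_k$, and let $\Omega$ be the rest of the library. For $E\subseteq\Omega$, write $W_E$ for the values of the bits in $E$, and define

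$$\psi_k(E)=I(X_k;W_E\mid W_{\Omega\setminus E}).$$

**Lemma 3.** *Each $\psi_k$ is nondecreasing and submodular. It satisfies $\psi_k(\emptyset)=0$, $\psi_k(E)=\psi_k(E\cap\mathcal M_k)$ and $R_k\ge|\mathcal L_k|+\psi_k(\Omega)$. For every $E\subseteq\Omega$ and every sequence $(u_1,\dots,u_m)$ of distinct users,*

$$\sum_{k=1}^K\psi_k(E)\ \ge\ \sum_{j=1}^m\Big(\psi_{u_j}(E_j)+|E_j\cap\mathcal N_{u_j}|\Big),\tag{7}$$

*where $E_1=E$ and $E_{j+1}=E_j\setminus(\mathcal M_{u_j}\cup\mathcal N_{u_j})$.*

*Proof.* Fixing all bits outside $\mathcal L_k$ fixes the caches and messages of the other users. Decodability then forces different values of $\mathcal L_k$ to give different values of $X_k$. So $X_k$ and the bits in $\mathcal M_k\cap\Omega$ determine $\mathcal L_k$, and

$$\psi_k(E)=H(X_k\mid W_{\Omega\setminus E})-|\mathcal L_k|=H(X_k,W_{\Omega\setminus E})-|\Omega\setminus E|-|\mathcal L_k|.$$

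The second expression is submodular in $E$. The other listed properties follow from the first expression and the independence of the bits.

Let $X=(X_1,\dots,X_K)$ and $f(E)=I(X;W_E\mid W_{\Omega\setminus E})$. The messages are conditionally independent given $W_\Omega$, so $f(E)\le\sum_k\psi_k(E)$.

Expand $f(E)$ by the chain rule, revealing first $E\cap\mathcal M_{u_1}$, then $E\cap\mathcal N_{u_1}$, and finally $E_2$. The first term is at least $\psi_{u_1}(E)$. In the second term, the conditioning and $X$ determine the entire cache of $u_1$ and hence its file, so this term equals $|E\cap\mathcal N_{u_1}|$. The third term is $f(E_2)$. Iterating and using $f\ge0$ proves (7). ∎

We also use the greedy weights of [13]. Given an ordered set $\Gamma\subseteq\Omega$, let $\lambda_k(e)$ be the increase of $\psi_k$ when the bit $e\in\Gamma$ is added to the set of its predecessors. Then $\lambda_k(e)\ge0$, and $\lambda_k(e)=0$ unless $k$ holds $e$. Submodularity and telescoping give

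$$\sum_{e\in E\cap\Gamma}\lambda_k(e)\le\psi_k(E),\quad\text{with equality if $E$ is an initial segment of }\Gamma.\tag{8}$$

## Appendix B: Converse Bound for Two Files

Take $\mathcal L=\emptyset$. For $j\in[-1:b]$, let $\mathcal A_j$ be the set of bits of $A$ with at most $j$ holders in $\mathcal G_2$, and put

$$e_j=\frac1a\sum_{u\in\mathcal G_1}\psi_u(\mathcal A_j).$$

In particular, $e_{-1}=0$. Let $\mathcal C$ be the set of bits of $B$ with no holder in $\mathcal G_1$. Below, each inequality is averaged over $u\in\mathcal G_1$ and $v\in\mathcal G_2$.

*Step 1.* Apply (7) to $\mathcal A_0$ and the sequence $(u)$. This gives $(a-1)e_0\ge(a-1)\alpha_0$. Since $\alpha_0=0$ when $a=1$, we obtain in all cases

$$e_0\ge\alpha_0,\qquad\text{and symmetrically}\qquad \frac1b\sum_{v\in\mathcal G_2}\psi_v(\mathcal C)\ge\beta_0.\tag{9}$$

*Step 2.* Let $E$ consist of $\mathcal A_j$ and all bits of either file that have no holder in $\mathcal G_1$. Apply (7) with the sequence $(u,v)$. The left side is at most $\rho_2+ae_j$. On the right, $\psi_u(E)=\psi_u(\mathcal A_j)$, $E_2=\mathcal C$, and

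$$|E\cap\mathcal N_u|=n_1-(a-1)\sum_{l>j}\alpha_l,\qquad|\mathcal C\cap\mathcal N_v|=(b-1)\beta_0.$$

With (9), this gives

$$\rho_2+(a-1)e_j\ \ge\ n_1-(a-1)\sum_{l>j}\alpha_l+b\beta_0,\qquad j\in[-1:b].\tag{10}$$

*Step 3.* Apply (7) to $\Omega$ and the sequence $(v,u)$. Cancelling $\psi_v(\Omega)$ gives

$$R-R_v\ge n'_1+n_2+\psi_u(A\setminus\mathcal M_v).$$

Order the bits of $A$ by increasing number of holders in $\mathcal G_2$. A bit with $j$ such holders lies in $b-j$ of the sets $A\setminus\mathcal M_v$. It also lies in $b-j$ of the initial segments $\mathcal A_0,\dots,\mathcal A_{b-1}$. Thus (8) gives $\sum_v\psi_u(A\setminus\mathcal M_v)\ge\sum_{j=0}^{b-1}\psi_u(\mathcal A_j)$, and so

$$\rho_1+\Big(1-\frac1b\Big)\rho_2\ \ge\ n'_1+n_2+\frac1b\sum_{j=0}^{b-1}e_j.\tag{11}$$

*Step 4.* If $a=1$, take $y=0$. Then (10) and (11) give (5a) and (5c). If $a\ge2$, define

$$\Delta=\frac{\rho_2-n_1-b\beta_0}{a-1}+\sum_{l=0}^b\alpha_l,\qquad Y_j=\max\Big\{\alpha_0,\ \sum_{l=0}^j\alpha_l-\Delta\Big\},\quad j\in[0:b].$$

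Inequality (10) for $j=-1$ says that $\Delta\ge0$. Hence $y_0:=Y_0=\alpha_0$, and $y_j:=Y_j-Y_{j-1}\in[0,\alpha_j]$ for $j\ge1$. The inequality $\sum_jy_j=Y_b\ge\sum_l\alpha_l-\Delta$ is (5a).

By (9), (10) and monotonicity, $e_j\ge Y_j$ for all $j\ge0$. Since $\frac1b\sum_{j=0}^{b-1}Y_j=\sum_j(1-j/b)y_j$, inequality (11) implies (5c).

Exchanging the two files produces $z$ satisfying (5b) and (5d). This completes the proof of Theorem 3.

## Appendix C: Converse Bounds for Theorems 1 and 2

The placement is symmetric throughout. Let $\mathcal L^*$ be the set of all needed bits with exactly one holder. Its length is $x_1\sum_kN_{\rm e}(\boldsymbol d_{\setminus k})=\xi_1R_{\rm Y}(\boldsymbol d,1)$.

### A. Theorem 2 and Cases (a) and (b)

Take $\mathcal L=\mathcal L^*$. Apply (7) to $\Omega$ and the sequence $(u)$, and sum over $u$. For every $\boldsymbol d$, this gives

$$R\ \ge\ \xi_1R_{\rm Y}(\boldsymbol d,1)+\sum_{s\ge2}\xi_s\frac{K-s}{K-1}\ \ge\ \frac{K-t}{K-1},\tag{12}$$

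where the last step uses $R_{\rm Y}(\boldsymbol d,1)\ge1$ and (1).

The last expression equals $R_{\rm Y}(\boldsymbol d,t)$ if $N=1$ or $t\ge K-1$. If $t=1$ or $K\le3$, the middle expression equals $\sum_s\xi_sR_{\rm Y}(\boldsymbol d,s)$. This is at least $R_{\rm Y}(\boldsymbol d,t)$ by convexity and monotonicity. In all these cases both YWSC loads are optimal, and Theorem 2 is proved.

For $N\ge K$, the bound of [6] gives $R\ge\sum_s\xi_s(K-s)/s\ge R_{\rm Y,worst}$ for distinct requests. This completes cases (a) and (b).

### B. One Popular File

For the remaining cases, we concentrate all repeated requests on one file.

**Lemma 4.** *Let $p\in[2:K-2]$ and $n=K-p$. Suppose that $\boldsymbol d$ has one group $\mathcal P$ of size $p$, and that each of the other $n$ users, forming the set $\mathcal U$, is a singleton group. Then every scheme with a symmetric placement satisfies*

$$R\ge\sum_{s=1}^K\xi_sh(s),\qquad h(s)=\frac np-\frac K{p^2}(s-p).$$

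*The bound also holds with $h(1)$ replaced by $R_{\rm Y}(\boldsymbol d,1)$.*

*Proof.* Take $\mathcal L=\emptyset$ for the first claim and $\mathcal L=\mathcal L^*$ for the second. Sums over $s$ start at $1$ or $2$, respectively.

Let $\Gamma$ consist of the bits in $\Omega$ that are needed by a member of $\mathcal U$. Each $e\in\Gamma$ has exactly one demander. Let $\mathcal S(e)$ consist of that demander and the holders of $e$.

For a set $\mathcal S$ of $s+1$ users that meets $\mathcal U$, write $w=|\mathcal S\cap\mathcal P|$ and $\sigma=|\mathcal S\cap\mathcal U|$, and define

$$\omega(\mathcal S)=\begin{cases}\dfrac1p,&s\le p,\\[2mm] \dfrac{p-w}{p(\sigma-1)},&s>p.\end{cases}$$

Since $\sigma-1=s-w$, both cases satisfy

$$0\le\omega\le\frac1p,\qquad(\sigma-1)\,\omega\le1-\frac wp.\tag{13}$$

For a bit $e$, the quantities $w,\sigma,\omega$ refer to $\mathcal S(e)$. Order $\Gamma$ by nonincreasing $\omega$. Let $\Lambda_{\mathcal P}(e)$ and $\Lambda_{\mathcal U}(e)$ be the sums of the greedy weights $\lambda_k(e)$ over $k\in\mathcal P$ and $k\in\mathcal U$.

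*Step 1: Sequences inside $\mathcal U$.* Apply (7) to an initial segment $E$ of $\Gamma$, with the users of $\mathcal U$ in uniformly random order. For $u_j\in\mathcal S(e)$, a bit $e\in E$ belongs to $E_j$ exactly when $u_j$ is the first member of $\mathcal S(e)\cap\mathcal U$. Each member is first with probability $1/\sigma$. Using (8) with equality on the left, we get

$$\sum_{e\in E}\big(\Lambda_{\mathcal P}(e)+\Lambda_{\mathcal U}(e)\big)\ \ge\ \sum_{e\in E}\frac{\Lambda_{\mathcal U}(e)+1/F}\sigma .$$

Move the $\Lambda_{\mathcal U}$ terms to the left, take $E=\{e\in\Gamma:\omega>\theta\}$, and integrate over $\theta\ge0$. This multiplies the terms of each bit by $\omega$. By (13),

$$\sum_{e\in\Gamma}\left(\frac{\Lambda_{\mathcal P}(e)}p+\Big(1-\frac wp\Big)\frac{\Lambda_{\mathcal U}(e)}\sigma\right)\ \ge\ \sum_{e\in\Gamma}\frac\omega{\sigma F}
=\sum_sx_s\sum_{\substack{|\mathcal S|=s+1\\ \mathcal S\cap\mathcal U\ne\emptyset}}\omega(\mathcal S).\tag{14}$$

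The equality holds because each $\mathcal S$ corresponds to $\sigma$ sub-files in $\Gamma$.

*Step 2: Sequences starting in $\mathcal P$.* Apply (7) to $\Omega$, with a uniformly random member of $\mathcal P$ followed by the users of $\mathcal U$ in uniformly random order. These $n+1$ users have distinct requests. The needed-bit terms therefore sum to $\sum_s\xi_sc_{n+1}(s)$, where

$$c_m(s)=\sum_{j=1}^m\frac{\binom{K-s}j}{\binom Kj}=\frac{\binom K{s+1}-\binom{K-m}{s+1}}{\binom Ks}.$$

A bit of $\Gamma$ is not held by the first user with probability $1-w/p$. So, by (8), the expected sum of the terms $\psi_{u_j}(E_j)$ is at least the left side of (14). It follows that

$$R\ge|\mathcal L|+\sum_s\xi_sg(s),\qquad g(s)=c_{n+1}(s)+\binom Ks^{-1}\sum_{\substack{|\mathcal S|=s+1\\ \mathcal S\cap\mathcal U\ne\emptyset}}\omega(\mathcal S).$$

It remains to prove $g(s)\ge h(s)$ for all $s$.

*Step 3: The range $s\le p$.* Here $g(s)=c_{n+1}(s)+c_n(s)/p$, which is convex in $s$. Direct evaluation gives $g(p)=n/p$ and

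$$g(p-1)-g(p)=\frac{K+1}{p^2}-\frac1{p\binom K{p-1}}\ \ge\ \frac K{p^2}.$$

Hence $g(s)\ge h(s)$ in this range.

*Step 4: The range $s=p+\delta$ with $\delta\in[n]$.* For $\delta=n$, we have $g(K)=0\ge h(K)$. For $\delta<n$, every $(s+1)$-set meets $\mathcal U$. Let $\bar\omega$ be the mean of $\omega$ over these sets, and put $\kappa=1-p\bar\omega\in[0,1]$. Then

$$g(s)=\frac{n-\delta}{s+1}(1+\bar\omega)=\frac{n-\delta}p-\frac{(n-\delta)(\delta+\kappa)}{p(s+1)},\qquad h(s)=\frac{n-\delta}p-\frac{n\delta}{p^2}.$$

Thus $g(s)\ge h(s)$ is equivalent to

$$p(n-\delta)\kappa\le p\delta^2+n\delta(\delta+1).\tag{15}$$

For $\delta=n-1$, this follows from $\kappa\le1$.

Let $\delta\le n-2$, and choose $\mathcal S$ and $k\in\mathcal P$ independently and uniformly. Then

$$\bar\omega=\Pr[k\notin\mathcal S]\;\mathbb E\Big[\frac1{\sigma-1}\,\Big|\,k\notin\mathcal S\Big],\qquad \Pr[k\notin\mathcal S]=\frac{n-1-\delta}K.$$

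With $\eta=(\delta+1)/(n-1)\le1$, we have

$$\mathbb E[\sigma-1\mid k\notin\mathcal S]=\frac{n(s+1)}{K-1}-1=\frac{(n-1)(s+\eta)}{K-1}.$$

Jensen's inequality and $K\ge s+2\ge s+\eta+1$ now give

$$p\bar\omega\ \ge\ \Big(1-\frac\delta{n-1}\Big)\frac{K-1}K\,\frac p{s+\eta}\ \ge\ \Big(1-\frac\delta{n-1}\Big)\frac p{p+\delta+1+\eta}\ \ge\ 1-\frac\delta{n-1}-\frac{\delta+1+\eta}p .$$

Therefore $p(n-1)\kappa\le p\delta+n(\delta+1)$. Since $\delta\ge1$, this implies (15). ∎

### C. Cases (c) and (d)

By Part A, we may assume $2\le N<K$, $K\ge4$ and $t<K-1$.

In case (c), we have $t\in[2:K-2]$ and $K-t+1\le N$. So the request vector of Lemma 4 exists with $p=t$. Since $h$ is linear and decreasing, (1) gives

$$R^*_{\rm worst}\ge h(t)=\frac{K-t}t=R_{\rm Y,worst}.$$

In case (d), take $p=2$. The request vector of Lemma 4 is then a maximizer (3), and $R_{\rm Y}(\boldsymbol d,2)=h(2)$. Applying the first claim of the lemma to the YWSC scheme with $\xi_1=1$ shows that $R_{\rm Y}(\boldsymbol d,1)\ge h(1)$.

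Let $\tilde h$ be the line through $(1,R_{\rm Y}(\boldsymbol d,1))$ and $(2,h(2))$. It is decreasing and satisfies $\tilde h(s)\le h(s)$ for $s\ge2$. The second claim of the lemma and (1) give $R^*_{\rm worst}\ge\tilde h(t)$, which equals $R_{\rm Y,worst}$ for $t\in[1,2]$. This completes the proof of Theorem 1.

## References

[1] Ç. Yapar, K. Wan, R. F. Schaefer, and G. Caire, "On the optimality of D2D coded caching with uncoded cache placement and one-shot delivery," *IEEE Trans. Commun.*, vol. 67, no. 12, 2019. Statement numbers follow arXiv:1901.05921.

[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[3] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[4] K. Wan, D. Tuninetti, and P. Piantanida, "On the optimality of uncoded cache placement," in *Proc. IEEE ITW*, 2016.

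[5] M. Ji, G. Caire, and A. F. Molisch, "Fundamental limits of caching in wireless D2D networks," *IEEE Trans. Inf. Theory*, vol. 62, no. 2, 2016.

[6] P. Krishnan, L. Natarajan, and V. Lalitha, "An umbrella converse for data exchange: Applied to caching, computing, and shuffling," arXiv:2010.10459.

[7] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

[8] A. Porter and M. Wootters, "Embedded index coding," arXiv:1904.02179.

[9] I. Haviv, "Task-based solutions to embedded index coding," arXiv:1906.09794.

[10] S. Sahraei, P. Quinton, and M. Gastpar, "The optimal memory-rate trade-off for the non-uniform centralized caching problem with two files under uncoded placement," arXiv:1808.07964.

[11] T. A. Courtade and R. D. Wesel, "Coded cooperative data exchange in multihop networks," arXiv:1203.3445.

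[12] S. El Rouayheb, A. Sprintson, and P. Sadeghi, "On coding for cooperative data exchange," in *Proc. IEEE ITW*, 2010.

[13] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[14] A. M. Ibrahim, A. A. Zewail, and A. Yener, "Device-to-device coded caching with distinct cache sizes," arXiv:1903.08142.
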